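\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Conditional Lower Bounds against Linear Scaling\\ in Electronic Structure Calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast any algorithm can compute a three-dimensional electronic ground state when the spectral gap is small. We assume the hyperclique hypothesis for tetrahedra, which holds unless exhaustive search for Max-3-SAT can be improved exponentially. We consider a discretized Kohn--Sham model on $n$ grid points with Hartree and Dirac exchange terms and variable nearest-neighbor hopping. For a gap $g=n^{-\theta}$ with $0<\theta\le1/3$, we prove that computing the total energy within $g^8$ takes time $(n/g)^{1-o(1)}$ in the worst case. For metals this gives $n^{4/3-o(1)}$, although the hard instances have a unique nondegenerate minimizer. Similar bounds hold for the density of a fixed Hamiltonian and for the free energy at low temperature. The zero-temperature bounds are sharp if the matrix multiplication exponent is $2$. We also prove the bound $n^{4/3-o(1)}$, at inverse polynomial accuracy, for eigenvalue sums of continuous Schr\"odinger operators with arbitrarily weak local potentials on a cube of volume $n$.
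\end{abstract}

\section{Introduction}
The size of the systems that Kohn--Sham density functional theory \cite{KS} can treat is limited by the growth of the computational cost. With $N$ orbitals on $n$ grid points, a method that keeps dense orbitals orthonormal spends $O(nN^2)$ operations per step in classical arithmetic. The Newton methods of Dai, Zhang and Zhou \cite{DZZ} are of this kind. They converge quadratically near a nondegenerate minimizer when the Newton equation is solved accurately, and \cite{DZZ} ends by pointing to the need for a faster solver. This leads to the question of how cheap the whole calculation can be, over all solvers and all representations of the orbitals, when the minimizer is nondegenerate.

For an insulator, the density matrix decays exponentially \cite{Kohn,BBR}. The energy and density of a given sparse Hamiltonian can then be found within $\epsilon$ in time $n\,\mathrm{polylog}(n/\epsilon)$. This is the basis of the linear scaling methods \cite{Yang,Goe,BM}, which have recently reached $10^8$ atoms \cite{Xu}. Their prefactors grow as the gap and the temperature decrease. For a three-dimensional metal, pole expansion with selected inversion costs about $n^2$ operations in classical arithmetic \cite{LLYCE,LCYH}. Stochastic methods \cite{BNR,CL} scale almost linearly, but for a fixed error per unit volume. It has remained unclear whether accurate linear scaling is possible for metals. Slow decay of the density matrix does not settle this, since an algorithm need not form that matrix.

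As for lower bounds, the hardness results in \cite{SV,LLY} concern the exact functional or global nonconvex optimization. They do not distinguish between polynomial running times. The closest result that we know is due to Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{MNSUW}, who reduce triangle detection to the accurate computation of spectral sums of general matrices. Their matrices have no spatial locality. We are not aware of an earlier superlinear lower bound, even a conditional one, for the band energy of a local Hamiltonian in three dimensions.

In this paper, we prove such a bound. We assume that tetrahedra in a $3$-uniform hypergraph on $M$ vertices cannot be detected in time $O(M^{4-\delta})$, a case of the hyperclique hypothesis of \cite{LVW}. For a Kohn--Sham model with variable nearest-neighbor hopping and gap $g=n^{-\theta}$, $0<\theta\le 1/3$, we show that the worst-case cost of computing the total energy within $g^8$ satisfies
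\begin{equation}\label{summary}
n^{1-o(1)}\,g^{-1}\ \le\ \text{cost}\ \le\ n^{1+o(1)}\,g^{-(2\omega-3)} .
\end{equation}
Here $\omega$ is the matrix multiplication exponent, and the two sides agree if $\omega=2$. The lower bound is our main result (Theorem \ref{thm-main}). It applies to every classical algorithm, deterministic or randomized. The upper bound combines known techniques.

Two consequences stand out. For $\theta=1/3$ the hard instance is a metal made of conducting chains, whose gap is the finite-size level spacing, and the cost is at least $n^{4/3-o(1)}$. Taking $\theta$ small shows that no almost linear time algorithm can guarantee a total energy error $n^{-\alpha}$ on all instances, however small $\alpha>0$ is. We also derive the exponent $4/3$ from a second hypothesis, on cycles in sparse graphs (Theorem \ref{thm-cycle}). For non-interacting electrons and inverse polynomial accuracy, we obtain the same exponent for the continuous operator $-\Delta+V$ with a weak local potential (Theorem \ref{thm-cont}).

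We take from \cite{MNSUW} the idea of reading a cycle count from a Taylor coefficient of a spectral sum, and from \cite{LVW} the passage from hypercliques to tight cycles. The new step is to realize these cycles in three-dimensional space with no loss of volume. A pair of vertices becomes a straight conducting wire, and a hyperedge becomes a weak link where two wires cross. A cube of side $O(\ell)$ then tests $\ell^4$ quadruples.

The paper proceeds as follows. Section \ref{sec-pre} fixes the model and the assumptions. Section \ref{sec-lower} proves the lower bounds on the grid, and Section \ref{sec-upper} the upper bound. Section \ref{sec-cont} treats local potentials in the continuum. Section \ref{sec-cln} lists what remains open, and Appendix \ref{app} contains two combinatorial reductions.

\section{Preliminaries}\label{sec-pre}
\subsection{Discretized Kohn--Sham model}
Let $\Omega=\{0,\dots,L-1\}^3$ with $L$ even, and let $n=L^3$. We denote by $\mathcal H_n$ the set of real symmetric matrices indexed by $\Omega$ with entries in $[-1,1]$ and $H_{xx'}=0$ for $|x-x'|>1$. We call $H\in\mathcal H_n$ a \emph{hopping matrix} if its diagonal is zero. We say that $H$ \emph{has gap $g$} if it has no eigenvalue in $(-g,g)$. Its density matrix, density and band energy are
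\[
P_H=\one_{(-\infty,0)}(H),\qquad \rho_H=\diag(P_H),\qquad e(H)=\tr(HP_H).
\]

For a hopping matrix $H$ and $N=n/2$, we consider the Kohn--Sham problem
\begin{equation}\label{KS}
E_{\rm KS}(H)=\min_{U\in\R^{n\times N},\ U^TU=I_N}E(U),\qquad
E(U)=\tr(U^THU)+\Phi\big(\diag(UU^T)\big),
\end{equation}
where
\begin{equation}\label{Phi}
\Phi(\rho)=\frac{2\pi}{h}\,(\rho-\bar\rho)^T\mathcal L^\dagger(\rho-\bar\rho)-\frac{c_{\rm D}}{h}\sum_{x\in\Omega}\rho_x^{4/3},
\qquad c_{\rm D}=\frac34\Big(\frac3\pi\Big)^{1/3}.
\end{equation}
Here $h>0$ is a fixed mesh size and $\bar\rho\equiv\frac12$ is a neutralizing background. The matrix $\mathcal L\succeq0$ is the seven-point Laplacian with unit spacing and Dirichlet or periodic conditions, and $\mathcal L^\dagger$ is its generalized inverse. The two terms are the unscreened Hartree energy and the Dirac exchange energy. Up to units and an additive constant, \eqref{KS} is the discretized model of \cite{DZZ} with exchange-only LDA. Its external potential matrix consists of the background potential and a nonlocal nearest-neighbor part.

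At temperature $T>0$, the free energy is
\[
F_T(H)=\min_{0\preceq P\preceq I,\ \tr P=N}\Big\{\tr(HP)+\Phi(\diag P)+T\tr\big(P\log P+(I-P)\log(I-P)\big)\Big\}.
\]
Our lower bounds use only the following property of $\Phi$.

\begin{lemma}\label{lem-Phi}
If $\rho\in[0,1]^\Omega$ and $\sum_x\rho_x=N$, then $\Phi(\rho)\ge\Phi(\bar\rho)$.
\end{lemma}
\begin{proof}
The vector $\rho-\bar\rho$ has mean zero and $\|\mathcal L\|\le12$, so the Hartree term is at least $\frac{\pi}{6h}|\rho-\bar\rho|^2$. The function $f(t)=t^{4/3}$ has $f'''<0$. Hence the divided difference $f[\frac12,\frac12,t]$ is largest at $t=0$, which gives
\[
f(t)\le f(\tfrac12)+f'(\tfrac12)(t-\tfrac12)+\tfrac13\,2^{2/3}(t-\tfrac12)^2 .
\]
The linear terms sum to zero, and $\frac13 2^{2/3}c_{\rm D}<0.4<\pi/6$.
\end{proof}

Let $\Gamma$ be the diagonal matrix with entries $(-1)^{x_0+x_1+x_2}$. Every hopping matrix satisfies $\Gamma H\Gamma=-H$. This is the classical pairing symmetry of \cite{CR}, and it determines the self-consistent density.

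\begin{lemma}\label{lem-KS}
Let $H$ be a hopping matrix with gap $g>0$. Then
\[
E_{\rm KS}(H)=e(H)+\Phi(\bar\rho),\qquad e(H)=-\tfrac12\tr|H|,\qquad |F_T(H)-E_{\rm KS}(H)|\le nTe^{-g/T}.
\]
Moreover, $E(U)-E_{\rm KS}(H)\ge g\|UU^T-P_H\|_F^2$ for every feasible $U$.
\end{lemma}
\begin{proof}
From $\Gamma P_H\Gamma=I-P_H$ we get $\rho_H=\bar\rho$ and $\tr P_H=N$. Put $Q=UU^T-P_H$. The diagonal blocks of $Q^2$ are those of $-Q$ on the range of $P_H$ and of $Q$ on its kernel. Thus $\tr(HQ)=\tr(|H|Q^2)\ge g\|Q\|_F^2$. Together with Lemma \ref{lem-Phi} and $\tr H=0$, this proves the statements at zero temperature.

The matrix $(I+e^{H/T})^{-1}$ minimizes the free energy without $\Phi$, and it also has diagonal $\bar\rho$. Therefore $F_T(H)=E_{\rm KS}(H)-T\tr\log(I+e^{-|H|/T})$.
\end{proof}

In particular, the minimizer on the Grassmann manifold is unique and has a positive definite Hessian, as is assumed in \cite{DZZ}. The Kohn--Sham Hamiltonian at the minimizer is $H$ plus a constant, so $g$ is also its gap around the Fermi level.

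\subsection{Complexity related}
Algorithms run on a word RAM with words of logarithmic length. They may be randomized, with success probability at least $2/3$. Numerical inputs are dyadic rationals with $O(\log n)$ bits. We say that a problem \emph{requires time} $n^{\alpha-o(1)}$ if, for every $\delta>0$, no algorithm solves all of its instances in time $O(n^{\alpha-\delta})$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

A \emph{tetrahedron} in a $3$-uniform hypergraph is a set of four vertices all of whose triples are hyperedges. Our main assumption is the $(4,3)$ case of the hyperclique hypothesis \cite{LVW}.

\begin{assume}\label{as-tet}
Detecting a tetrahedron in a $3$-uniform hypergraph on $M$ vertices requires time $M^{4-o(1)}$.
\end{assume}

If it fails, then Max-3-SAT with $v$ variables can be solved in time $O(2^{(1-\delta)v})$ for some $\delta>0$; see Appendix \ref{app}. As an alternative, we use the $k$-cycle hypothesis \cite{AHRVW}.

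\begin{assume}\label{as-cycle}
For every $\delta>0$ there is a $k$ such that $k$-cycles in directed graphs with $m$ arcs cannot be detected in time $O(m^{2-\delta})$.
\end{assume}

Both problems will be reduced to the following one. We write $[\ell]=\{0,\dots,\ell-1\}$.

\begin{definition}
An \emph{$(r,\ell)$-system} is a family of sets $\mathcal T_s\subset[\ell]^3$, $s\in\Z_r$. A \emph{tight cycle} of the system is a sequence $(i_s)_{s\in\Z_r}$ with $(i_s,i_{s+1},i_{s+2})\in\mathcal T_s$ for all $s$.
\end{definition}

\begin{lemma}\label{lem-tet}
Let $\ell\le M$. From a $3$-uniform hypergraph on $M$ vertices one can construct $\lceil M/\ell\rceil^4$ systems with parameters $(6,\ell)$, in time $O(\ell^3)$ each, such that a tetrahedron exists if and only if one of them has a tight cycle.
\end{lemma}
\begin{proof}
Split the vertices into groups of size at most $\ell$, and form one system for each ordered quadruple of groups, allowing repetitions. Let $i_0,\dots,i_5$ label vertices of its first, second, third, fourth, first and second group. Let $\mathcal T_0,\dots,\mathcal T_3$ consist of the hyperedges. Let $\mathcal T_4$ impose $i_4=i_0$ and let $\mathcal T_5$ impose $i_5=i_1$. The tight cycles are then the sequences $(a,b,c,d,a,b)$ for which $\{a,b,c,d\}$ is a tetrahedron.
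\end{proof}

\section{The lower bound}\label{sec-lower}
In this section $r=3q$ with a fixed integer $q\ge2$, and $\ell$ is a large power of two. Constants may depend on $r$.

\subsection{Wires and links}\label{sec-wires}
We encode an $(r,\ell)$-system in a \emph{block} $\{0,\dots,\Lambda-1\}^3$, where $\Lambda=4(2q+1)\ell$. The block is divided into \emph{cells} of side $4$. The axes are numbered modulo $3$.

A \emph{wire} of direction $a$ is a full line of the block, parallel to axis $a$, on which
\[
x_{a+1}\equiv1,\qquad x_{a+2}\equiv2\pmod 4 .
\]
Each cell is crossed by one wire of each direction. Divide the cells into cubes of side $2$. Wires of directions $a$ and $a+1$ have $x_{a+2}\equiv2$ and $x_{a+2}\equiv1$, so they never meet the same small cube. Thus a small cube meets at most one wire, along one edge, and its other points can be paired by parallel edges.

Let $H_0$ have the entry $-1$ on the edges of the wires and on these pairs, and zero elsewhere. It is a direct sum of paths with $\Lambda$ or $2$ vertices. Since $\Lambda$ is even, its eigenvalues satisfy
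\begin{equation}\label{gap0}
|\lambda|\ge2\sin\frac{\pi}{2(\Lambda+1)}\ge\frac1\Lambda .
\end{equation}

In each cell, the \emph{link} from direction $a$ to direction $a+1$ is the grid edge between the points
\[
(x_a,x_{a+1},x_{a+2})\equiv(2,1,2)\quad\text{and}\quad(x_a,x_{a+1},x_{a+2})\equiv(2,1,1)\pmod4 .
\]
It leaves the wire of direction $a$ at a position $\equiv2$ along that wire. It enters the wire of direction $a+1$ at a position $\equiv1$. Distinct links have no common endpoint.

For $s\in\{0,\dots,r-1\}$, we represent the value $i$ of the index $i_s$ by the cell coordinate
\[
c_s(i)=(2\lfloor s/3\rfloor+1)\ell+i\qquad\text{on axis } s .
\]
Subscripts are read modulo $r$. A pair $(i_s,i_{s+1})$ now determines a wire of direction $s+2$, which we call a wire of \emph{class} $s$. The $r$ classes are disjoint. A triple $(i_s,i_{s+1},i_{s+2})$ determines a cell, and in it the link from the wire $(i_s,i_{s+1})$ to the wire $(i_{s+1},i_{s+2})$. The links given by the triples in $\mathcal T_s$ form \emph{layer} $s$. Let $W_s$ be the symmetric matrix with the entry $-1$ on these links, and put
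\begin{equation}\label{Ht}
H(t)=H_0+W(t),\qquad W(t)=\sum_{s\in\Z_r}t_sW_s .
\end{equation}
Since the links are disjoint, $\|W(t)\|\le\max_s|t_s|$.

A tight cycle corresponds to a closed route through one wire of each class. The route enters its wire of class $s$ at the position $4c_{s-1}(i_{s-1})+1$ and leaves it at $4c_{s+2}(i_{s+2})+2$. Which of the two is smaller depends only on $s$. If we call them $j<k$, then
\begin{equation}\label{positions}
j\ge4\ell,\qquad k-j\ge4\ell,\qquad \Lambda-k\ge4\ell,
\end{equation}
and $k-j$ is odd, with a residue modulo $4$ that depends only on $s$.

\subsection{Expansion of the energy}
We first show that a wire carries a signal of fixed sign over its whole length. Let
\[
R(y)=(H_0-\ii y)^{-1}\quad(y>0),\qquad \mu=4/\ell .
\]

\begin{lemma}\label{lem-wire}
Let $j<k$ be positions on one wire that satisfy \eqref{positions}. Then
\[
R(y)_{jk}=R(y)_{kj}=\ii^{\,k-j+1}f_{jk}(y)\qquad\text{with } f_{jk}(y)>0 .
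\]
There is a constant $c>0$ such that $f_{jk}\ge c$ on $[\mu,2\mu]$. Moreover, $f_{jk}$ decreases on $[\mu,\infty)$, and $f_{jk}(2\mu)\le f_{jk}(\mu)/2$.
\end{lemma}
\begin{proof}
The restriction of $H_0-\ii y$ to $m$ consecutive points of a wire has determinant $(-\ii)^mp_m$, where $p_0=1$, $p_1=y$ and $p_m=yp_{m-1}+p_{m-2}$. Cramer's rule gives the stated formula with $f_{jk}=p_jp_{\Lambda-1-k}/p_\Lambda$. Write $y=2\sinh\kappa$. Then $p_m\cosh\kappa$ equals $\cosh((m+1)\kappa)$ for even $m$ and $\sinh((m+1)\kappa)$ for odd $m$. Hence
\[
f_{jk}=\frac{u((j+1)\kappa)\,\tilde u((\Lambda-k)\kappa)}{\cosh\kappa\,\cosh((\Lambda+1)\kappa)},\qquad u,\tilde u\in\{\sinh,\cosh\}.
\]
For $y\in[\mu,2\mu]$ we have $1/\ell\le\kappa\le4/\ell$, and the lower bound follows from \eqref{positions}. The inequalities $x\coth x\le x+1$ and $x\tanh x\ge x-1$ give
\[
\partial_\kappa\log f_{jk}\le-(k-j)+3/\kappa\le-\ell\qquad\text{for }\kappa\ge1/\ell .
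\]
As $y$ goes from $\mu$ to $2\mu$, $\kappa$ increases by at least $1/\ell$. This proves the last claim.
\end{proof}

The density of a hopping matrix is constant, so for the density problem we add the diagonal term $\mu\Gamma$. For a hopping matrix $H$ we have $(H+\mu\Gamma)^2=H^2+\mu^2$. Thus this term does not reduce the gap, and
\begin{equation}\label{stag}
\sigma(H):=\sum_x\Gamma_{xx}(\rho_{H+\mu\Gamma})_x=-\frac\mu2\tr(H^2+\mu^2)^{-1/2}.
\end{equation}
For $X\in\{e,\sigma\}$ we define the mixed difference
\[
\mathcal D_X(\eta)=\sum_{A\subset\Z_r}(-1)^{r-|A|}X\big(H(\eta\one_A)\big).
\]

\begin{lemma}\label{lem-exp}
For $0\le\eta<1/\Lambda$ and $X\in\{e,\sigma\}$, we have
\[
\mathcal D_X(\eta)=\sum_{k\ge r}d_k^X\eta^k,\qquad |d_k^X|\le2^r\Lambda^{3+k}.
\]
If the system has no tight cycle, then $d_r^e=d_r^\sigma=0$. Otherwise $|d_r^e|\ge c/\ell$ and $|d_r^\sigma|\ge c$ for a constant $c>0$, and the sign of $d_r^e$ depends only on $r$.
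\end{lemma}
\begin{proof}
Let $|t_s|\le\eta$ for all $s$. By \eqref{gap0}, $\|R(y)\|\le(\Lambda^{-2}+y^2)^{-1/2}$, so
\begin{equation}\label{logdet}
\Psi(y,t):=\log\left|\frac{\det(H(t)-\ii y)}{\det(H_0-\ii y)}\right|
=\operatorname{Re}\sum_{k\ge2}\frac{(-1)^{k-1}}{k}\tr\big(R(y)W(t)\big)^k .
\end{equation}
The term $k=1$ vanishes because each link joins two different wires. We apply the identities
\[
\int_0^\infty\log\frac{\lambda^2+y^2}{\lambda_0^2+y^2}\,dy=\pi(|\lambda|-|\lambda_0|),\qquad
\frac2\pi\int_\mu^\infty\frac{y\,dy}{(\lambda^2+y^2)\sqrt{y^2-\mu^2}}=\frac1{\sqrt{\lambda^2+\mu^2}}
\]
to the eigenvalues and obtain
\begin{equation}\label{integrals}
\begin{split}
e(H(t))-e(H_0)&=-\frac1\pi\int_0^\infty\Psi(y,t)\,dy,\\
\sigma(H(t))-\sigma(H_0)&=-\frac\mu\pi\int_\mu^\infty\frac{\partial_y\Psi(y,t)}{\sqrt{y^2-\mu^2}}\,dy .
\end{split}
\end{equation}
The $k$th term of \eqref{logdet} is at most $\Lambda^{1+k}\eta^k/(\Lambda^{-2}+y^2)$ in modulus, and its derivative in $y$ is at most $\Lambda^{3+k}\eta^k/y$. We may therefore integrate termwise, and the term of degree $k$ in either line of \eqref{integrals} is at most $\Lambda^{3+k}\eta^k$. The mixed difference removes exactly the monomials that miss some variable $t_s$. This proves the expansion and shows that $d_r^X$ is the coefficient of $t_0\cdots t_{r-1}$.

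To find this coefficient, expand $\tr(RW)^r$ into closed walks that alternate between a link and a move within a wire. Layer $s$ joins class $s$ to class $s+1$. A closed walk that uses every layer once therefore visits the classes in cyclic order, in one of the two directions. Its links form a tight cycle. Each tight cycle occurs $2r$ times, once for each starting link and direction. By Lemma \ref{lem-wire} and the statement after \eqref{positions}, the resolvent entry on the wire of class $s$ is real, with a sign that depends only on $s$. Hence the coefficient of $t_0\cdots t_{r-1}$ in $\Psi$ is
\[
\pm2F(y),\qquad F(y)=\sum_{\text{tight cycles}}\ \prod_{s\in\Z_r}f_{j_sk_s}(y),
\]
where $j_s<k_s$ are the two positions on the wire of class $s$, and the sign depends only on $r$.

If there is no tight cycle, then $F=0$. Otherwise $F>0$, and $F$ is bounded below by a positive constant on $[\mu,2\mu]$. So $|d_r^e|=\frac2\pi\int_0^\infty F\ge c/\ell$. Since $F$ decreases on $[\mu,\infty)$, we also get
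\[
|d_r^\sigma|=\frac{2\mu}\pi\int_\mu^\infty\frac{-F'(y)}{\sqrt{y^2-\mu^2}}\,dy\ge\frac{F(\mu)-F(2\mu)}{\pi}\ge\frac{F(\mu)}{2\pi}\ge c .\qedhere
\]
\end{proof}

\subsection{The reduction}
Fix a rational $\theta\in(0,1/3]$. We place many systems side by side and recover $d_r^e$ by Richardson extrapolation. The extrapolation keeps the required accuracy a fixed power of the gap, however many blocks there are. Choose an integer $p\ge2r(1/\theta+r+2)$, and let $\alpha_1,\dots,\alpha_p$ be the rational solution of the Vandermonde system
\begin{equation}\label{rich}
\sum_{j=1}^p\alpha_jj^r=1,\qquad\sum_{j=1}^p\alpha_jj^k=0\quad(r<k<r+p).
\end{equation}
These constants depend only on $r$ and $\theta$. The reduction is Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Detecting a tight cycle from Kohn--Sham energies}\label{alg}
Given $B$ systems with parameters $(r,\ell)$, let $L$ be the least multiple of $\Lambda$ with $(L/\Lambda)^3\ge B$ and $L^{3\theta}\ge2\Lambda$\;
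Set $n=L^3$ and $g=n^{-\theta}$, and let $\eta$ be the largest power of two not exceeding $\ell^{-1-1/(2r)}$\;
Divide $\Omega$ into blocks, assign one system to each of $B$ blocks and the empty system to the others, and let $\mathbf H(t)$ be the direct sum of the matrices \eqref{Ht}\;
\For{$j=1,\dots,p$ and $A\subset\Z_r$}{compute $E_{j,A}$ with $|E_{j,A}-E_{\rm KS}(\mathbf H(j\eta\one_A))|\le g^{r+2}$\;}
Set $Y=\sum_{j,A}\alpha_j(-1)^{r-|A|}E_{j,A}$, and answer yes if and only if $|Y|>\ell^{-r-7/4}$\;
\end{algorithm}

\begin{proposition}\label{prop-red}
Let $B=O(\ell^{1/\theta-3})$ and let $\ell$ be large. Then Algorithm \ref{alg} decides whether one of the systems has a tight cycle. It evaluates $O(1)$ energies of hopping matrices with $n\asymp\ell^{1/\theta}$ and gap $g=n^{-\theta}$, and it uses $n\,\mathrm{polylog}\,n$ further time. The energies may be replaced by $O(1)$ densities of matrices in $\mathcal H_n$ with gap $g$, each computed within $g^{r+4}$ at every point.
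\end{proposition}
\begin{proof}
The choice of $L$ gives $n\asymp\ell^{1/\theta}$, $g\asymp1/\ell$ and $g\le1/(2\Lambda)$. For large $\ell$ we have $p\eta\le1/(2\Lambda)$, so all the matrices have gap $g$ by \eqref{gap0}.

By Lemma \ref{lem-KS}, the Kohn--Sham energy is $\Phi(\bar\rho)$ plus the sum of the band energies of the blocks. The constant cancels in the mixed difference. Lemma \ref{lem-exp} and \eqref{rich} then give
\[
Y=\eta^r\sum_{\text{blocks}}d_r^e+O\big(n(p\eta\Lambda)^{r+p}\big)+O(g^{r+2})
=\eta^r\sum_{\text{blocks}}d_r^e+O(\ell^{-r-2}),
\]
where we used $\eta\Lambda=O(\ell^{-1/(2r)})$ and the choice of $p$. All nonzero terms of the sum have the same sign. So the main term vanishes if there is no tight cycle, and it has modulus at least $c\,\ell^{-r-3/2}$ otherwise. The threshold separates the two cases.

For the density version, compute the densities of $\mathbf H(j\eta\one_A)+\mu\Gamma$ and form the sum \eqref{stag} on each block separately. Its error is $O(\ell^3g^{r+4})=O(\ell^{-r-1})$. The same linear combination gives $\eta^rd_r^\sigma+O(\ell^{-r-1})$ for that block. The main term is either zero or at least $c\,\ell^{-r-1/2}$ in modulus, so the threshold $\ell^{-r-3/4}$ decides each system.
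\end{proof}

If the solver is randomized, we repeat each call $O(\log n)$ times and take medians. We can now prove the main result.

\begin{theorem}\label{thm-main}
Let Assumption \ref{as-tet} hold and let $0<\theta\le1/3$. Each of the following problems requires time $n^{1+\theta-o(1)}$.
\begin{enumerate}
\item[\rm(a)] Given a hopping matrix $H$ with gap $g=n^{-\theta}$, compute $E_{\rm KS}(H)$ within $g^8$.
\item[\rm(b)] Given $H\in\mathcal H_n$ with gap $g=n^{-\theta}$, compute $\rho_H$ within $g^{10}$ at every grid point.
\item[\rm(c)] Given a hopping matrix $H$, compute $F_T(H)$ within $T^8$ at the temperature $T=n^{-\theta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a) or (b) can be solved in time $O(n^{1+\theta-\delta})$, where $0<\delta<\theta$. The same algorithm solves the problem for every smaller $\theta$. After decreasing $\theta$ and $\delta$ slightly, we may assume that $\theta$ is rational.

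Given a hypergraph on $M$ vertices, let $\ell$ be the largest power of two not exceeding $M^{4\theta/(1+\theta)}$. Since $\theta\le1/3$, we have $\ell\le M$. Lemma \ref{lem-tet} produces $B=O(M^4/\ell^4)=O(\ell^{1/\theta-3})$ systems. Proposition \ref{prop-red} with $r=6$ decides them on a grid with $n^{1+\theta}\asymp M^4$. The total time is
\[
O(n^{1+\theta-\delta}\,\mathrm{polylog}\,n)=O(M^{4-\delta}),
\]
which contradicts Assumption \ref{as-tet}.

For (c), take $0<\theta'<\theta$ and $g=n^{-\theta'}$. For large $n$ we have $T^8+nTe^{-g/T}\le g^8$. By Lemma \ref{lem-KS}, an algorithm for (c) solves (a) with parameter $\theta'$. It remains to let $\theta'$ tend to $\theta$.
\end{proof}

The exponent $4/3$ does not rest on Assumption \ref{as-tet} alone.

\begin{theorem}\label{thm-cycle}
Let Assumption \ref{as-cycle} hold and let $\delta>0$. No algorithm computes $E_{\rm KS}(H)$ within a given error $\epsilon$ in time $n^{4/3-\delta}\,\mathrm{polylog}(n/\epsilon)$ for all hopping matrices with gap $n^{-1/3}$.
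\end{theorem}
\begin{proof}
We may assume $\delta<1/3$. By Lemma \ref{lem-cycle}, detecting a $k$-cycle among $m$ arcs reduces to $O(1)$ systems with $r=O(k)$ and $\ell\asymp\sqrt m$. Apply Proposition \ref{prop-red} with $\theta=1/3$. Then $n\asymp m^{3/2}$ and $\log(1/\epsilon)=O(\log n)$ for fixed $k$. Such an algorithm would therefore detect $k$-cycles in time $O(m^{2-\delta})$ for every $k$.
\end{proof}

\begin{remark}
There is evidence for a larger exponent when fast matrix multiplication is not used. With $r=9$, the sequences $(a,b,c,d,e,a,b,a,b)$ encode the $5$-cliques of a graph: the first five triples must be triangles, and the last four impose the equalities. A graph on $M$ vertices gives $\lceil M/\ell\rceil^5$ systems, so $n\asymp M^5/\ell^2$. By Proposition \ref{prop-red}, a solver with error $g^{11}$ and cost $O(n^{1-\delta}g^{-2})$, where $g=n^{-\theta}$, would detect $5$-cliques in time $O(M^{5-\delta'})$ for some $\delta'>0$. To our knowledge, this has been achieved only through fast matrix multiplication. For $\theta=1/3$ the corresponding barrier is $n^{5/3}$.
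\end{remark}

\section{An upper bound}\label{sec-upper}
To see how sharp Theorem \ref{thm-main} is, we combine divide and conquer \cite{Yang}, pole expansion and selected inversion \cite{LLYCE,LCYH}, and nested dissection with fast matrix multiplication \cite{LRT}. Locality and selected inversion were combined earlier in \cite{Etter}. We claim no novelty for the method.

\begin{proposition}\label{prop-up}
Let $\omega'>\omega$ and $g,\epsilon\in(0,1)$. If $H\in\mathcal H_n$ has gap $g$, then $e(H)$ and all entries of $\rho_H$ can be computed within $\epsilon$ in time
\[
n\,\min\{g^{-1},n^{1/3}\}^{2\omega'-3}\,\mathrm{polylog}\frac{n}{g\epsilon}.
\]
\end{proposition}
\begin{proof}
Put $b=\log(n/(g\epsilon))$. It suffices to find the diagonal and nearest-neighbor entries of $P_H=\frac12(I-\operatorname{sign}H)$ within $\epsilon/(7n)$. We have
\[
\operatorname{sign}\lambda=\frac2\pi\int_\R\operatorname{Re}\frac{e^\tau}{\lambda-\ii e^\tau}\,d\tau .
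\]
The integrand equals $\operatorname{sign}\lambda/(2\cosh(\tau-\log|\lambda|))$. It is analytic in a strip and decays exponentially. The trapezoidal rule \cite{TW} with step $c/b$ on $|\tau|\le Cb$ is therefore accurate enough, uniformly for $g\le|\lambda|\le7$. So we need the same entries of $(H-\ii y)^{-1}$ for $O(b^2)$ values of $y$ with $|\log y|=O(b)$.

The Combes--Thomas estimate \cite{CT} gives $|(H-\ii y)^{-1}_{xx'}|\le Cg^{-1}e^{-cg|x-x'|}$. Cut $\Omega$ into cubes of side $s_0=\min\{L,\lceil C'b/g\rceil\}$, enlarge each by $s_0$ within $\Omega$, and restrict $H$ to the enlarged box. The restricted resolvent has norm at most $1/y$. By the resolvent identity, it reproduces the required entries on the original cube accurately enough if $C'$ is large.

On each box, apply selected inversion in nested dissection order \cite{LLYCE}. A sub-box of side $s$ needs one inversion and $O(1)$ products of matrices of order $O(s^2)$. Summing over dyadic $s$, we obtain $\sum_s(s_0/s)^3s^{2\omega'}=O(s_0^{2\omega'})$ operations per box, and there are $O(n/s_0^3)$ boxes.

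Finally, every Schur complement and every pivot block has imaginary part at most $-yI$. These matrices and their inverses thus have norm $e^{O(b)}$, and the Newton--Schulz iteration inverts a pivot with $O(b)$ products. Errors grow by a factor $e^{O(b)}$ on each of $O(\log n)$ levels. Hence fixed-point numbers with $O(b^2)$ bits suffice.
\end{proof}

By Lemma \ref{lem-KS}, this gives the upper bound in \eqref{summary}. Under Assumption \ref{as-tet}, the optimal exponent of $n$ in problems (a) and (b) lies between $1+\theta$ and $1+(2\omega-3)\theta$. Whatever the value of $\omega$, almost linear time at inverse polynomial accuracy is possible for gaps $n^{-o(1)}$ and impossible for gaps $n^{-\theta}$.

\section{Local potentials in the continuum}\label{sec-cont}
The matrices of Section \ref{sec-lower} have variable hopping. We now show, for non-interacting electrons, that the exponent $4/3$ persists for the true Laplacian with a weak local potential. No discretization is prescribed.

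Fix a continuous even function $\varphi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\Z}\varphi(\cdot-j)=1$. It may be smooth. For $j\in\Z^3$, let $b_j(x)=\prod_a\varphi(x_a-j_a)$. An input consists of integers $S$ and $N$ and amplitudes $v_j$, $j\in\{0,\dots,S\}^3$. Put $n=S^3$ and $V=\sum_jv_jb_j$, so that $\|V\|_\infty\le\max_j|v_j|$. Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta+V$ on $(0,S)^3$.

\begin{theorem}\label{thm-cont}
Let Assumption \ref{as-tet} hold. For every $v_{\max}>0$ there is a constant $C$ such that computing $\lambda_1+\dots+\lambda_N$ within $n^{-C}$ requires time $n^{4/3-o(1)}$, even for inputs with $|v_j|\le v_{\max}$ and $\lambda_{N+1}-\lambda_N\ge n^{-C}$.
\end{theorem}
\begin{proof}
After adding isolated vertices, Lemma \ref{lem-tet} with $\ell=M$ gives a single $(6,\ell)$-system, with $\ell$ a power of two. We decide it from $64$ eigenvalue sums with $S=O(\ell\log\ell)$. The wires become waveguides, and the links become small bumps between them.

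\emph{Step 1: the potential.} For each $a>0$, the operator $-\Delta-a\,\varphi\otimes\varphi$ on $\R^2$ has a simple isolated lowest eigenvalue $-\kappa_a^2<0$ \cite{Simon}. Its positive normalized eigenfunction $\chi_a$ is the convolution of the Bessel function $K_0(\kappa_a|\cdot|)$ with a nonnegative function of compact support. Hence
\begin{equation}\label{chi}
\chi_a(x)\asymp|x|^{-1/2}e^{-\kappa_a|x|}\qquad(|x|\ge3),
\end{equation}
locally uniformly in $a$. Fix a dyadic $a\in(0,v_{\max}/2)$ and write $\kappa=\kappa_a$. Let $K$ be a large integer, to be chosen at the end. Put $\nu=\ell^{-K}$, and let $D$ be a fixed integer multiple of $\log_2\ell$ such that
\[
\xi:=e^{-\kappa D}\in[\nu^3,\nu^2].
\]

Dilate the geometry of Section \ref{sec-wires} by the factor $2D$, so that $S=2D\Lambda$. Keep only the wires of the six classes, and represent each link of the six layers by its midpoint $p\in\Z^3$. Distinct wires are at distance at least $2D$, and so are distinct midpoints. A midpoint is at distance $D$ from the two wires that it joins, which we call \emph{adjacent} to it, and at distance at least $2D$ from all others. The midpoints are at distance at least $cS$ from the boundary, and so are the wires from the faces parallel to them.

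Give the integer points of a wire the amplitude $-(a+\nu)$ if it has class $0$, and $-a$ otherwise. The resulting potential of a wire $w$ is constant along $w$. We write it as $-u_w^2$ with $u_w\ge0$. In this proof, we put $N=\ell^2$ and
\[
u=\sum_wu_w,\qquad H_w=-\Delta-u_w^2,\qquad H_0=-\Delta-u^2,\qquad W(t)=\sum_{s\in\Z_6}t_s\sum_{p\in\text{layer }s}b_p .
\]
We write $O^*(X)$ for a quantity bounded by $S^{c_0}X$ for large $\ell$, where $c_0$ does not depend on $K$.

\emph{Step 2: one wire.} Set
\[
\varepsilon_-=\pi^2/S^2-\kappa_{a+\nu}^2,\qquad \varepsilon_+=\pi^2/S^2-\kappa^2,\qquad\gamma=\varepsilon_+-\varepsilon_- .
\]
The Hellmann--Feynman formula gives $\gamma\asymp\nu$. The variables separate in $H_w$. For the transverse factor, we cut off the eigenfunction on $\R^2$ near the boundary and use domain monotonicity for the second eigenvalue. This shows that, up to errors $O(e^{-cS})$, the lowest eigenvalue $\varepsilon_w$ of $H_w$ is $\varepsilon_-$ for class $0$ and $\varepsilon_+$ otherwise. Up to the same error in $L^2$, its eigenfunction $\psi_w$ is the product of $\sqrt{2/S}\sin(\pi x/S)$ along the wire and $\chi_{a+\nu}$ or $\chi_a$ across it. These errors are smaller than every power of $\ell$. The next eigenvalue is $\varepsilon_w+3\pi^2/S^2$.

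By \eqref{chi}, $\langle\psi_w,\psi_{w'}\rangle=O^*(\xi^2)$ for $w\ne w'$. Also $\|b_p^{1/2}\psi_w\|$ is $O^*(\xi)$, and it is $O^*(\xi^2)$ unless $w$ is adjacent to $p$. If $p$ joins $w$ and $w'$, then
\begin{equation}\label{overlap}
\langle\psi_w,b_p\psi_{w'}\rangle\ge c\,\xi^2/S^2 .
\end{equation}

\emph{Step 3: all wires.} Let $G(z)$, $R_w(z)$ and $R(z)$ be the resolvents $(\,\cdot-z)^{-1}$ of $-\Delta$, $H_w$ and $H_0$. The Dirichlet heat kernel is dominated by the free one. For $\operatorname{Re}z\le-\kappa^2+2\pi^2/S^2$ this gives
\begin{equation}\label{kernel}
|G(z;x,x')|\le\frac{Ce^{-\kappa|x-x'|}}{|x-x'|},\qquad|\partial_zG(z;x,x')|\le Ce^{-\kappa|x-x'|}.
\end{equation}
In particular, $u_wGu_{w'}=O^*(\xi^2)$ for $w\ne w'$.

Suppose that $\operatorname{Re}z\le\varepsilon_-+\gamma/2$ and $|z-\varepsilon_-|\ge\gamma/4$. By Step 2, the operator $(I-u_wGu_w)^{-1}=I+u_wR_wu_w$ has norm $O(1/\gamma)$. The supports of the $u_w$ are disjoint. For large $K$, a Neumann series on their union gives
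\begin{equation}\label{scatter}
\begin{split}
(I-uGu)^{-1}&=\bigoplus_w(I+u_wR_wu_w)+O^*(\xi^2/\gamma^2),\\
R&=G+Gu(I-uGu)^{-1}uG .
\end{split}
\end{equation}
So $z$ is not in the spectrum of $H_0$, and $R=G+\sum_w(R_w-G)+O^*(\xi^2/\gamma^2)$.

Let $\mathcal C$ be the circle $|z-\varepsilon_-|=3\gamma/8$. Its distance from the spectrum of $H_0$ is at least $\gamma/8$, and there is no spectrum to its left. Integrating over $\mathcal C$, we see that the spectral projector for its interior is
\[
\sum_{w\text{ of class }0}\psi_w\otimes\psi_w+O^*(\xi^2/\gamma).
\]
These $N$ functions are almost orthonormal. Hence $\mathcal C$ encloses exactly the $N$ lowest eigenvalues.

Next let $p\ne p'$ be midpoints and $z\in\mathcal C$. In the Hilbert--Schmidt norm, \eqref{kernel} gives $b_p^{1/2}Gb_{p'}^{1/2}=O^*(\xi^2)$ and $b_p^{1/2}Gu_w=O^*(\xi)$. Since $\psi_w=G(\varepsilon_w)u_w^2\psi_w$, it also gives
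\[
b_p^{1/2}G(z)u_w^2\psi_w=b_p^{1/2}\psi_w+O^*(\gamma\xi).
\]
We insert $R_w=\psi_w\otimes\psi_w/(\varepsilon_w-z)+O(S^2)$ into \eqref{scatter} and use $\xi\le\gamma$. This yields, in the Hilbert--Schmidt norm,
\begin{equation}\label{element}
b_p^{1/2}R(z)b_{p'}^{1/2}=\sum_{w\text{ adjacent to }p\text{ and }p'}\frac{(b_p^{1/2}\psi_w)\otimes(b_{p'}^{1/2}\psi_w)}{\varepsilon_w-z}+O^*(\xi^2).
\end{equation}
The sum has at most one term, of size $O^*(\xi^2/\gamma)$.

\emph{Step 4: the mixed difference.} For complex $t$ with $|t_s|\le\gamma/16$, let $\mathcal E(t)$ be the sum of the eigenvalues of $H_0+W(t)$ inside $\mathcal C$. It is holomorphic, and $|\mathcal E(t)-N\varepsilon_-|\le N\gamma$. For real $t$ it equals $\lambda_1+\dots+\lambda_N$, and $\lambda_{N+1}-\lambda_N\ge\gamma/8$. Its Taylor term of degree $k\ge1$ is
\[
\frac{(-1)^k}{2\pi\ii k}\tr\oint_{\mathcal C}\big(W(t)R(z)\big)^k\,dz ;
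\]
see \cite[II.2.2 and VII.1.3]{Kato}.

The coefficient $d$ of $t_0\cdots t_5$ is thus a sum over cyclic sequences of six midpoints, one from each layer. Each term contains the trace of a product of six factors \eqref{element}. Replacing these by their main terms causes a total error $O^*(\xi^{12}\gamma^{-4})$, since $\mathcal C$ has length $O(\gamma)$. The product of the main terms vanishes unless consecutive midpoints share a wire. As in Lemma \ref{lem-exp}, they then form a tight cycle, and each tight cycle occurs $12$ times. Exactly one of its wires has class $0$, and
\[
\frac1{2\pi\ii}\oint_{\mathcal C}\frac{dz}{(\varepsilon_--z)(\varepsilon_+-z)^5}=-\gamma^{-5}.
\]
Consequently,
\[
d=-2\gamma^{-5}\sum_{\text{tight cycles}}\ \prod_{s\in\Z_6}\langle\psi_{w_s},b_{p_s}\psi_{w_{s+1}}\rangle+O^*(\xi^{12}\gamma^{-4}).
\]

Take $\eta=\nu^{40}$, compute the $64$ values $\mathcal E(\eta\one_A)$, $A\subset\Z_6$, within $\eta^6\nu^{32}$, and let $Y$ be their alternating sum divided by $\eta^6$. Cauchy's estimates and $\xi\ge\nu^3$ give
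\[
Y=d+O(N\gamma^{-6}\eta)+O(\nu^{32})=d+O^*(\xi^{12}\nu^{-4}).
\]
Now fix $K$ large compared with the exponents hidden in $O^*$. If there is no tight cycle, then $|Y|\le\xi^{12}\nu^{-17/4}$. Otherwise \eqref{overlap} gives $|Y|\ge\xi^{12}\nu^{-19/4}$. A fixed rational power of $\ell$ lies between these bounds and serves as the threshold.

The accuracy and the gap are at least $n^{-C}$ for a constant $C$, and $n=O(\ell^3\log^3\ell)$. A solver with cost $O(n^{4/3-\delta})$, $0<\delta<1/3$, would therefore detect tetrahedra in time $O(\ell^{4-\delta})$, contrary to Assumption \ref{as-tet}.
\end{proof}

\section{Concluding remarks}\label{sec-cln}
We have shown, under the hyperclique hypothesis, that accurate electronic structure calculations in three dimensions cannot scale linearly in the worst case once the gap is polynomially small. In the Kohn--Sham instances the density is known in advance and the minimizer is unique and nondegenerate. The obstacle is therefore not the self-consistent iteration or the nonconvexity. No Newton solver, preconditioner or compression of the orbitals can remove it.

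The results are conditional, and they concern specially built systems. They do not exclude faster algorithms for particular materials or for a fixed error per atom. The continuum theorem does not include the Hartree and exchange terms. Two further questions remain open. One is whether a constant error in the total energy can be reached in almost linear time. The other is where the exponent for metals lies between $4/3$ and $2\omega/3$ if $\omega>2$.

\appendix
\section{Discussions on the assumptions}\label{app}
We first recall why Assumption \ref{as-tet} follows from the hardness of Max-3-SAT \cite{LVW}. Split the $v$ variables into four equal groups, and take the assignments to each group as vertices. Each clause involves at most three groups, so we can allot it to one of the four triples of groups. Prescribe the number of satisfied clauses for each triple; there are polynomially many choices. Let three partial assignments form a hyperedge if they achieve the prescribed number. A tetrahedron is then an assignment that achieves all four numbers. An $O(M^{4-\delta})$ algorithm would thus solve Max-3-SAT in time $2^{(1-\delta/4)v}\,\mathrm{poly}(v)$.

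We next prove the reduction used in Theorem \ref{thm-cycle}.

\begin{lemma}\label{lem-cycle}
Fix $k\ge3$. Detecting a $k$-cycle in a directed graph with $m$ arcs reduces, in randomized time $m^{3/2}\,\mathrm{polylog}\,m$, to detecting a tight cycle in $O(1)$ systems with parameters $(r,\ell)$. Here $r=O(k)$ is a multiple of $6$ and $\ell\asymp\sqrt m$ is a power of two.
\end{lemma}
\begin{proof}
Call a relation on $[\ell]^2$ a \emph{line step} if it relates only points in a common row, or only points in a common column. Given a cyclic sequence of line steps, insert identity steps so that the two types alternate and the length $r$ is a multiple of $6$. Step $s$ then keeps one coordinate $i_{s+1}$ and replaces the other, $i_s$, by $i_{s+2}$. So the closed trajectories are the tight cycles of an $(r,\ell)$-system.

Every permutation of $[\ell]^2$ is a product of three line steps. To see this, draw an edge from the source row to the target row of each point. This bipartite multigraph is $\ell$-regular, and repeated Euler splitting gives a proper edge coloring with $\ell$ colors. Move each point to the column given by its color, then to its target row, and then to its target.

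Every partial map on $[\ell]^2$ is a product of twelve line steps. First permute the points so that the fibers are intervals in row-major order. Send each point to the leftmost point of its fiber in its row. Apart from its first point, what remains of a fiber lies in the first column, and one column step merges that part. At most two points of each fiber are left. Permute so that they share a row, which is possible since $\ell$ is even. Then merge them, and permute to the targets.

Now color the vertices randomly by $\Z_k$ and keep only the arcs that increase the color by one \cite{AYZ}. A given $k$-cycle survives with probability at least $k^{-k}$, and every remaining closed walk of length $k$ is a cycle. Discard isolated vertices, and label both the vertices and the arcs by points of $[\ell]^2$, where $\ell^2\ge2m$. One move of a walk is the inverse of the tail map followed by the head map, hence a product of $24$ line steps. Taking $k$ moves gives the system, and we repeat for $O(k^k)$ colorings.
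\end{proof}

\end{document}
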